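\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\pmax}{\hat p_{\max}}
\newcommand{\probF}{1|\mathrm{P}^{\Gamma}|\max\sum f_j}
\newcommand{\probU}{1|\mathrm{P}^{\Gamma}|\max\sum U_j}

\begin{document}

\title{Single-Machine Min-Sum Scheduling with Budgeted Uncertainty:\\
An $O(\log^3(n\pmax))$-Approximation for Arbitrary Nondecreasing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sequencing $n$ jobs on one machine when up to $\Gamma$ of them may overrun their nominal processing times by given integer amounts. Each job pays an arbitrary nonnegative, nondecreasing function of its completion time, and the goal is to minimize the total cost in the worst scenario. We give a randomized polynomial-time algorithm with approximation ratio $O(\log^3(n\pmax))$, where $\pmax$ is the largest deviation. The budget $\Gamma$ is part of the input and does not enter the ratio. To our knowledge, this is the first nontrivial guarantee in this model for the number of tardy jobs, for total tardiness, and for their weighted versions. The proof shows that, up to a polylogarithmic loss, a scenario can be summarized by a single number, which is essentially the logarithm of the product of its deviations. We also answer the two questions of Goldberg and Shabtay on minimizing the worst-case number of tardy jobs. That problem is strongly NP-hard already for $\Gamma=1$. With respect to the number of jobs with nonzero deviations, it is W[1]-hard and belongs to XP.
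\end{abstract}

\section{Introduction}

This paper concerns a basic question in robust scheduling. A sequence of jobs is fixed in advance, a bounded number of jobs then take longer than planned, and every job pays according to its actual completion time. How well can such a sequence be chosen in polynomial time? We give an approximation algorithm that applies to every regular min-sum objective, and we determine how far exact parameterized algorithms can go for the number of tardy jobs. We first review the relevant work on robust scheduling and on the two ways of coping with its hardness.

\subsection{Robust Scheduling}

In the budgeted model of \citet{BS03,BS04}, each job has a nominal processing time and a deviation, and at most $\Gamma$ jobs deviate in any scenario. When the objective is linear in the uncertain data, the maximization over scenarios can be dualized using a single threshold variable. This fact underlies much of the success of the model. In scheduling, approximation algorithms are known for the total weighted completion time and for the makespan on parallel machines \citep{BPP19,BJPR21,BPP23}. In both cases, the cost of a fixed schedule, or the load of a fixed machine, is linear in the processing times.

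Objectives based on due dates lack this linearity. An early deviation delays many jobs, while a later one may be larger, so a worst scenario can spread its budget over the whole schedule. \citet{BPP23} proved that minimizing the worst-case number of tardy jobs is NP-hard, although the nominal problem is solved by the algorithm of \citet{Moore68}. \citet{SPM20} developed exact branch-and-bound and integer programming methods for the worst-case total tardiness. We are not aware of an approximation guarantee for either problem beyond the easy factor $n$ (see Section~\ref{sec:costs}).

\subsection{Approximation and Parameterized Complexity}

Without uncertainty, minimizing $\sum_j f_j(C_j)$ for arbitrary nondecreasing functions $f_j$ admits a constant-factor approximation \citep{BP14,CMSV17}. For an explicit list of $K$ scenarios, \citet{KZ17} report $(4+\varepsilon)K$-approximations for the weighted number of tardy jobs and the weighted tardiness, provided that the processing times are certain. In the budgeted model the processing times are uncertain, and the number of scenarios is exponential in $\Gamma$. Even a ratio logarithmic in the number of scenarios would therefore grow linearly with $\Gamma$.

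The other way to cope with hardness is to fix a parameter $k$. A problem is in FPT if an instance $I$ can be solved in $f(k)|I|^{O(1)}$ time, and in XP if it can be solved in $|I|^{f(k)}$ time, for a computable function $f$. A W[1]-hard problem is not in FPT unless $\mathrm{FPT}=\mathrm{W}[1]$ \citep{DF13}.

\citet{GS26} took this approach for a variant in which a job counts as tardy whenever \emph{some} scenario makes it tardy. Among other results, they showed that this variant is in XP with respect to $\Gamma$, and in FPT with respect to the number $k_u$ of jobs with nonzero deviations. They asked whether these two results carry over to the problem of \citet{BPP23}, in which the tardy jobs are counted separately in each scenario. These questions are our starting point.

\subsection{Outline of the Paper}

Section~\ref{sec:def} defines the problem, describes the results, and proves the structural property on which the approximation algorithm rests. Section~\ref{sec:approx} presents the algorithm. Sections~\ref{sec:gamma} and~\ref{sec:ku} treat the parameters $\Gamma$ and $k_u$, and Section~\ref{sec:summary} lists open problems.

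\section{The Problem and the Results}\label{sec:def}

\subsection{Problem Definition}

An instance consists of jobs $[n]=\{1,\ldots,n\}$, with $n\ge2$, and a budget $\Gamma\in[n]$. Job $j$ has a nominal processing time $\bar p_j$ and a deviation $\hat p_j$, both nonnegative integers. It also has a nondecreasing cost function $f_j:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ that can be evaluated in polynomial time. Numbers are encoded in binary. We write $\bar p(S)=\sum_{j\in S}\bar p_j$, define $\hat p(S)$ likewise, and let $\pmax=\max\{1,\hat p_1,\ldots,\hat p_n\}$.

A \emph{scenario} is a set $X\subseteq[n]$ of at most $\Gamma$ deviating jobs. The time needed to process a set $S$ in scenario $X$, and its worst-case value, are
\[
C(S,X)=\bar p(S)+\hat p(S\cap X),\qquad R(S)=\max_X C(S,X).
\]
A \emph{schedule} is an ordering $\sigma$ of the jobs. The \emph{prefix} $S_j(\sigma)$ consists of $j$ and all jobs preceding it. The objective is to minimize
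\[
F(\sigma)=\max_X\ \sum_{j=1}^n f_j\bigl(C(S_j(\sigma),X)\bigr).
\]
We denote this problem by $\probF$ and its optimal value by $\OPT$. If each job has a due date $d_j$, and $f_j(t)$ equals $1$ for $t>d_j$ and $0$ otherwise, we obtain the problem of \citet{BPP23}, denoted by $\probU$.

\begin{remark}
The objective of \citet{GS26} is $\sum_j f_j(R(S_j(\sigma)))$, which evaluates every job in its own worst scenario. It cannot serve as a proxy for $F$. Take $\Gamma=1$, $\bar p_j=0$, $\hat p_j=j$ and $d_j=j-1$. Every job is tardy when it deviates, so all schedules are equally good for that objective. However, the order $1,\ldots,n$ has $F=1$, and the reverse order has $F=n$.
\end{remark}

\subsection{Research Objectives and Results}

Our main objective is to approximate $\probF$ with no restriction on the budget. Theorem~\ref{thm:approx} gives a randomized polynomial-time algorithm with ratio $O(\log^3(n\pmax))$. The ratio does not depend on $\Gamma$, on the nominal times, or on the cost functions. It is $O(\log^3 n)$ when the deviations are polynomially bounded.

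Our second objective is to settle the questions of \citet{GS26} about $\probU$. Both answers are negative under the standard assumptions. The problem is strongly NP-hard for $\Gamma=1$ (Theorem~\ref{thm:gamma}), and it is W[1]-hard with respect to $k_u=|\{j:\hat p_j>0\}|$ (Theorem~\ref{thm:w1}). It is nevertheless solvable in polynomial time for every fixed $k_u$ (Theorem~\ref{thm:xp}).

\subsection{A Key Property of the Budgeted Uncertainty Set}

We place all job sets, and hence all scenarios, on a line. Let $L=4+\lceil\log_2(n\pmax)\rceil$. Throughout, sums over $y$ range over $[2^L-1]$. Give $y$ the weight $\omega(y)=2^{-\lfloor\log_2y\rfloor}/L$. Each block $\{2^i,\ldots,2^{i+1}-1\}$ has weight $1/L$, the total weight is $1$, and $\omega(y)<2/(Ly)$. The \emph{profile} and the \emph{position} of a set $S$ are
\[
N_S(y)=\min\bigl\{\Gamma,\ |\{j\in S:\hat p_j\ge y\}|\bigr\},
\qquad
\Psi(S)=\sum_y\omega(y)N_S(y)\in[0,\Gamma].
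\]
Up to scaling and rounding, $\Psi(S)$ is the sum of the logarithms of the $\Gamma$ largest deviations in $S$. For real $\beta\in[0,\Gamma]$, let
\[
R_\beta(S)=\bar p(S)+\sum_y\min\{N_S(y),\Gamma-\beta\}.
\]
This is the worst-case length of $S$ under the budget $\Gamma-\beta$, interpolated linearly between integer budgets. In particular, $R_0(S)=R(S)$. As a function of $\beta$, it is continuous, nonincreasing and concave, with slopes at least $-\pmax$.

\begin{definition}
For an integer $d<R(S)$, the \emph{reserve} of $S$ at $d$ is
$b(S,d)=\sup\{\beta\in[0,\Gamma]:R_\beta(S)>d\}$.
\end{definition}

The reserve is the amount of budget that can be spared while still pushing $S$ beyond time $d$. It satisfies $2^{-L}\le b(S,d)\le\Gamma$. Moreover, $R_\beta(S)>d$ for $\beta<b(S,d)$, and $R_{b(S,d)}(S)=d$ if $b(S,d)<\Gamma$. Positions and reserves are rational and can be computed in polynomial time.

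\begin{definition}
A set $S$ \emph{dominates} a set $T$, written $S\succeq T$, if for every integer $y\ge0$ it has at least as many jobs as $T$ with $\bar p_j\ge y$, and at least as many jobs as $T$ with $\hat p_j\ge y$.
\end{definition}

Domination is transitive and is implied by $S\supseteq T$. It implies $\bar p(S)\ge\bar p(T)$ and $N_S\ge N_T$. We need one inequality about profiles.

\begin{lemma}\label{lem:profile}
Let $0<b<\Gamma$, and let $m$ be a nonincreasing function with $0\le m\le N_S$ and
$\sum_y m(y)>\sum_y\min\{N_S(y),\Gamma-b\}$. Then $\sum_y\omega(y)\bigl(N_S(y)-m(y)\bigr)\le4b$.
\end{lemma}

\begin{proof}
The hypothesis implies that $N_S(y)>\Gamma-b$ for some $y$. Let $y_0$ be the largest such $y$. Then
\begin{equation}\label{eq:waste}
\sum_y\bigl(N_S(y)-m(y)\bigr)<\sum_y\max\{0,N_S(y)-(\Gamma-b)\}\le by_0 .
\end{equation}
The terms with $y>y_0/2$ have $\omega(y)<4/(Ly_0)$, so they contribute at most $4b/L\le b$ to the weighted sum.

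Now let $y\le y_0/2$. There are at least $y_0/2$ integers $y'\in[y,y_0]$, and each satisfies $N_S(y')-m(y')\ge\Gamma-b-m(y)$. By~\eqref{eq:waste}, $\Gamma-b-m(y)\le2b$, and so $N_S(y)-m(y)\le3b$. As the total weight is $1$, these terms contribute at most $3b$.
\end{proof}

The next lemma is the heart of the paper. Part~(i) says that a scenario can make a set late only if their positions are close, measured in units of the reserve. Part~(iii) is a converse: within one schedule, prefixes with close positions can all be made late by a few scenarios.

\begin{lemma}\label{lem:key}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $C(S,X)>d$ for a scenario $X$, then $|\Psi(S)-\Psi(X)|\le4b(S,d)$.
\item If $S\succeq T$ and $R(T)>d$, then $b(T,d)\le b(S,d)$ and $0\le\Psi(S)-\Psi(T)\le4b(S,d)$.
\item For every schedule $\sigma$ and every half-open interval $I$ of length $\rho>0$, there is a family $\mathcal X$ of at most $7L$ scenarios with the following property. If $S$ is a prefix of $\sigma$ with $\Psi(S)\in I$, and $d<R(S)$ satisfies $b(S,d)\ge\rho$, then $C(S,X)>d$ for some $X\in\mathcal X$.
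\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), write $b=b(S,d)$. The upper bounds $4b$ are trivial if $b=\Gamma$. When proving them, we may thus assume that $d-\bar p(S)=\sum_y\min\{N_S(y),\Gamma-b\}$.

\paragraph{Proof of (i).}
Let $m=N_{S\cap X}$. Then $\sum_y m(y)=\hat p(S\cap X)>d-\bar p(S)$, and Lemma~\ref{lem:profile} gives $0\le\Psi(S)-\Psi(S\cap X)\le4b$. The same strict inequality forces $m(y)>\Gamma-b$ for some $y$, so $|X\setminus S|<b$. Hence $0\le\Psi(X)-\Psi(S\cap X)<b$, and the claim follows.

\paragraph{Proof of (ii).}
Domination gives $\Psi(T)\le\Psi(S)$ and $R_\beta(T)\le R_\beta(S)$ for all $\beta$, so $b(T,d)\le b$. Also, $\sum_yN_T(y)=R(T)-\bar p(T)>d-\bar p(S)$. Apply Lemma~\ref{lem:profile} with $m=N_T$.

\paragraph{Proof of (iii).}
Let $\mu(S)$ be the $\Gamma$th largest deviation in $S$, or $0$ if $|S|<\Gamma$. The \emph{class} of $S$ is $0$ if $\mu(S)=0$, and otherwise it is the power of two $v$ with $v\le\mu(S)<2v$. There are at most $L$ classes. Cut $I$ into $6L$ half-open pieces of equal length. Both $\Psi$ and $\mu$ are nondecreasing along the prefixes of $\sigma$. The prefixes with position in $I$ therefore form at most $7L$ runs, each with a common piece and a common class. We construct one scenario per run.

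Let $S'$ and $S''$ be the first and last prefixes of a run, and let $\Delta=\Psi(S'')-\Psi(S')<\rho/(6L)$. If the class is $0$, let $X$ consist of the jobs of $S''$ with nonzero deviations. This is a scenario, and $C(S,X)=R(S)$ throughout the run.

Suppose that the class is $v\ge1$. Then fewer than $\Gamma$ jobs of $S''$ have deviation at least $2v$. Put $H=\{j\in S'':\hat p_j\ge4v\}$ and $h=|H\setminus S'|$. We have $N_{S''}(y)-N_{S'}(y)\ge h$ on the block $2v\le y<4v$, and $\omega(y)\ge1/(2vL)$ for all $y<4v$. Consequently,
\begin{equation}\label{eq:drift}
h\le L\Delta,\qquad\sum_{y<4v}\bigl(N_{S''}(y)-N_{S'}(y)\bigr)\le2vL\Delta .
\end{equation}
Let $X'$ consist of $\Gamma$ jobs of $S'$ with the largest deviations. Then $N_{X'}=N_{S'}$ and $X'\supseteq H\cap S'$. Since $|H|<\Gamma$, the set $X'\setminus H$ has more than $h$ jobs. Replace any $h$ of them by the jobs of $H\setminus S'$, and call the resulting scenario $X$.

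Let $S$ be in the run. For $y\ge4v$ we have $N_{S\cap X}(y)=N_S(y)$, because $X\supseteq H$. For $y<4v$ we have $N_{S\cap X}(y)\ge N_{S'}(y)-h$ and $N_S(y)\le N_{S''}(y)$. By~\eqref{eq:drift},
\[
R(S)-C(S,X)=\sum_y\bigl(N_S(y)-N_{S\cap X}(y)\bigr)\le2vL\Delta+4vh\le\beta v,
\qquad\text{where }\beta=6L\Delta<\rho .
\]
Suppose that $b(S,d)\ge\rho$, so that $\beta<b(S,d)\le\Gamma$. As $N_S(y)=\Gamma$ for $y\le v$, we have $R(S)-R_\beta(S)\ge\beta v$. Hence $C(S,X)\ge R_\beta(S)>d$.
\end{proof}

\section{Arbitrary Cost Functions}\label{sec:approx}

Lemma~\ref{lem:key} lets us replace the constraints for all scenarios by capacity constraints on dyadic intervals of positions. We combine this with several known techniques. We round the costs to powers of two, as in \citet{BP14}, and build the schedule from the back, as in \citet{Lawler73}. We set aside variables that are already large and turn a failed rounding into a violated inequality, as \citet{CFLP00} do with knapsack-cover inequalities. The fractional solution is updated by a perceptron-type relaxation method \citep{MS54}. We make no attempt to optimize constants.

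\subsection{Rounding the Costs}\label{sec:costs}

Start with $S=[n]$, place last a job $j\in S$ minimizing $f_j(R(S))$, remove it, and repeat. Let $B_0$ be the largest of the $n$ minima. The resulting schedule costs at most $nB_0$. In any schedule, the last job of a set $S$ has a prefix containing $S$. Therefore
\[
B_0\le\OPT\le nB_0 .
\]
If $B_0=0$, we are done. Otherwise, let $\kappa=\lceil\log_2n\rceil<L$. We will try the guesses $B=B_0,2B_0,\ldots,2^\kappa B_0$ in this order.

Fix a guess $B$. For $0\le k\le\kappa$, let $d_{jk}$ be the largest integer $t\in[0,R([n])]$ with $f_j(t)\le2^{-k}B$, or $-1$ if there is none. These \emph{thresholds} are found by binary search. Define
\[
g_j(t)=\sum_{k\in[\kappa]:\ t>d_{jk}}2^{-k}.
\]
For every integer $0\le t\le d_{j0}$,
\begin{equation}\label{eq:round}
Bg_j(t)\le2f_j(t)\qquad\text{and}\qquad f_j(t)\le B\bigl(g_j(t)+1/n\bigr).
\end{equation}
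Indeed, if $k$ is the least index with $t>d_{jk}$, then $2^{-k}B<f_j(t)\le2^{1-k}B$ and $g_j(t)=2^{1-k}-2^{-\kappa}$. If there is no such index, then $g_j(t)=0$ and $f_j(t)\le B/n$.

\subsection{A Linear Relaxation}

A \emph{scale} is a power of two $\rho$ with $2^{-L}\le\rho\le\Gamma$. There are at most $2L$ scales. A \emph{cell} is a pair $c=(\rho,q)$ consisting of a scale and an integer, and it represents the interval $[q\rho,(q+1)\rho)$.

For an integer $d<R(S)$, let $\lambda(S,d)$ be the largest power of two not exceeding $\min\{R(S)-d,2^L\}$. Let $\rho(S,d)$ be the largest scale not exceeding $b'=b(S,R(S)-\lambda(S,d))$. The rounding by $\lambda$ serves only to sharpen a counting argument in Lemma~\ref{lem:balanced}. We claim that
\begin{equation}\label{eq:scale}
\rho(S,d)\le b(S,d)<4\rho(S,d).
\end{equation}
It suffices to show that $b'\le b(S,d)\le2b'$. The first inequality is immediate, and so is the second if $2b'\ge\Gamma$. Otherwise, $\lambda(S,d)=R(S)-R_{b'}(S)\le n\pmax<2^L$, so $R(S)-d<2\lambda(S,d)$. Concavity then gives $R_{2b'}(S)\le R(S)-2\lambda(S,d)<d$, as required.

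For a set $S$, an integer $d<R(S)$ and a scenario $X$, define two sets of cells:
\begin{align*}
\mathcal C(S,d)&=\bigl\{(\rho,q):\ \rho\ge\rho(S,d),\ \ 0\le q-\lfloor\Psi(S)/\rho\rfloor\le8\bigr\},\\
\mathcal N(X)&=\bigl\{(\rho,q):\ \bigl|q-\lfloor\Psi(X)/\rho\rfloor\bigr|\le24\bigr\}.
\end{align*}
Their sizes are at most $18L$ and $98L$, respectively. If $C(S,X)>d$, then Lemma~\ref{lem:key}(i) and~\eqref{eq:scale} give $|\Psi(S)-\Psi(X)|<16\rho(S,d)$. Hence
\begin{equation}\label{eq:near}
C(S,X)>d\quad\Longrightarrow\quad\mathcal C(S,d)\subseteq\mathcal N(X).
\end{equation}

The relaxation has a variable $z_{jkc}\ge0$ for every job $j$, index $k\in[\kappa]$ and cell $c$. It indicates that $j$ can exceed $d_{jk}$, with a position and a reserve described by $c$. Only polynomially many variables will ever be nonzero. The \emph{load} of a cell is
\[
\load_c(z)=\sum_{j\in[n]}\sum_{k\in[\kappa]}2^{-k}z_{jkc}.
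\]

\begin{lemma}\label{lem:opt}
Suppose that $B\ge\OPT$, and let $S_j^*$ be the prefix of job $j$ in an optimal schedule. There is a $0/1$ vector $z^*$ with at most $n\kappa$ nonzero entries such that:
\begin{enumerate}[label=(\roman*)]
\item $\load_c(z^*)\le14L$ for every cell $c$;
\item if $S_j^*\succeq S$, then $R(S)\le d_{j0}$, and $\sum_{c\in\mathcal C(S,d_{jk})}z^*_{jkc}=1$ for every $k\in[\kappa]$ with $d_{jk}<R(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f_j(R(S_j^*))\le\OPT\le B$, we have $R(S_j^*)\le d_{j0}$. For each $j$ and each $k\in[\kappa]$ with $d_{jk}<R(S_j^*)$, let $\rho_{jk}$ be the largest scale not exceeding $b(S_j^*,d_{jk})$. Set $z^*_{jkc}=1$ for $c=(\rho_{jk},\lfloor\Psi(S_j^*)/\rho_{jk}\rfloor)$. All other entries are zero.

\paragraph{Proof of (i).}
Apply Lemma~\ref{lem:key}(iii) to the optimal schedule and the interval of $c$. If $z^*_{jkc}=1$, then $C(S_j^*,X)>d_{jk}$ for some $X\in\mathcal X$. By~\eqref{eq:round},
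\[
\load_c(z^*)\le\sum_{X\in\mathcal X}\sum_jg_j\bigl(C(S_j^*,X)\bigr)\le7L\cdot\frac{2\,\OPT}{B}\le14L .
\]

\paragraph{Proof of (ii).}
We have $R(S)\le R(S_j^*)\le d_{j0}$. Let $d_{jk}<R(S)$. By~\eqref{eq:scale} and Lemma~\ref{lem:key}(ii), $\rho(S,d_{jk})\le\rho_{jk}$ and $0\le\Psi(S_j^*)-\Psi(S)<8\rho_{jk}$. The unique cell $c$ with $z^*_{jkc}=1$ thus lies in $\mathcal C(S,d_{jk})$.
\end{proof}

\subsection{Rounding a Fractional Solution}

Fix a vector $z\ge0$. For a set $S$ and any job $j\in[n]$, let $x_j(S)=0$ if $R(S)>d_{j0}$. Otherwise, let $x_j(S)$ be the minimum of $1$ and the sums
\begin{equation}\label{eq:x}
\sum_{c\in\mathcal C(S,d_{jk})}z_{jkc}\qquad\text{over all }k\in[\kappa]\text{ with }d_{jk}<R(S).
\end{equation}
Informally, $x_j(S)$ is the extent to which $z$ pays for $j$ to complete together with $S$. Set $\alpha=700L$, draw independent uniform numbers $\xi_1,\ldots,\xi_n\in[0,1)$, and define
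\[
Q(S)=\{j\in[n]:\xi_j<\alpha x_j(S)\}.
\]
The rounding procedure may place a job last among $S$ only if that job belongs to $Q(S)$. It is \emph{stuck} at a nonempty set $S$ if $S\cap Q(S)=\emptyset$. We show that such a set reveals a direction in which to improve $z$.

Let $A(S)=\{j:\alpha x_j(S)\ge1\}$, so that $A(S)\subseteq Q(S)$. Sort the jobs outside $A(S)$ in two ways: list~1 by nonincreasing $\bar p_j$, and list~2 by nonincreasing $\hat p_j$. Ties are broken by index. For $i\in\{1,2\}$ and $0\le r\le\kappa$, let $D_{ir}$ be the longest initial segment of list $i$ with
\[
\alpha\sum_{j\in D_{ir}}x_j(S)\le2^{r+2}+80L .
\]
We call $\xi$ \emph{balanced} if, for every set $S$ and all $i$ and $r$, either $D_{ir}$ is the whole list or $|Q(S)\cap D_{ir}|\ge2^{r+1}$.

\begin{lemma}\label{lem:balanced}
For every fixed $z$, the vector $\xi$ is balanced with probability at least $1-2^{-5L}$.
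\end{lemma}

\begin{proof}
The condition depends on $S$ only through the vector $x(S)$, which is determined by three pieces of information.
\begin{itemize}
\item Which thresholds $d$ are below $R(S)$, and their values $\lambda(S,d)$. This depends only on $R(S)$, and the information for one threshold changes at most $L+1$ times as $R(S)$ grows. There are thus at most $n(\kappa+1)(L+1)+1\le2^{3L}$ possibilities.
\item The integer $\lfloor2^L\Psi(S)\rfloor$. There are at most $2^{2L}$ possibilities.
\item The map that sends $\lambda\in\{1,2,4,\ldots,2^L\}$ to the largest scale not exceeding $b(S,R(S)-\lambda)$. It is nondecreasing, so there are at most $\binom{3L}{L+1}\le2^{3L}$ possibilities.
\end{itemize}
Hence there are at most $2^{8L}$ distinct vectors $x(S)$.

Fix one of them, and a segment $D_{ir}$ that is not the whole list. Every listed job has $\alpha x_j(S)<1$. So $|Q(S)\cap D_{ir}|$ is a sum of independent indicators whose mean exceeds $2^{r+2}+80L-1$. By the Chernoff bound, it is below half its mean with probability at most $e^{-10L}$. The total failure probability is at most $2^{8L}\cdot2L\cdot e^{-10L}\le2^{-5L}$.
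\end{proof}

We now define the direction $u(S)$. Let $a_j=\sum_{(i,r):\,j\in D_{ir}}2^{-r}$. Then $0\le a_j\le4$, and $a_j=0$ on $A(S)$. For each $j\notin A(S)$ with $R(S)\le d_{j0}$, we have $x_j(S)<1$, so $x_j(S)$ equals the sum~\eqref{eq:x} for some index $k_j$. For these jobs, set $u(S)_{jk_jc}=a_j$ for all $c\in\mathcal C(S,d_{jk_j})$. All other entries of $u(S)$ are zero. Its Euclidean norm satisfies $\|u(S)\|^2\le288nL$.

\begin{lemma}\label{lem:cut}
Suppose that $B\ge\OPT$, that $\xi$ is balanced, and that the procedure is stuck at $S$. Then $u(S)\cdot z\le1/2$ and $u(S)\cdot z^*\ge1$.
\end{lemma}

\begin{proof}
By the definition of the segments,
\[
u(S)\cdot z=\sum_ja_jx_j(S)\le\frac2\alpha\sum_{r=0}^\kappa\bigl(4+80L\,2^{-r}\bigr)\le\frac{328L}{\alpha}\le\frac12 .
\]
Let $Q=Q(S)$ and $Q^*=\{j:S_j^*\succeq S\}$. The set $Q^*$ is a suffix of the optimal schedule. Its complement is either empty or the prefix of a job outside $Q^*$, and in neither case does it dominate the nonempty set $S$. Lemma~\ref{lem:opt}(ii) gives
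\[
u(S)\cdot z^*\ge\sum_{j\in Q^*}a_j=\sum_{i,r}2^{-r}|Q^*\cap D_{ir}| .
\]
It remains to show that $|Q^*\cap D_{ir}|\ge2^r$ for some $i$ and $r$.

Suppose not. Let $D$ be an initial segment of list $i$ that meets $Q^*$, and choose $r\le\kappa$ with $2^r\le|Q^*\cap D|<2^{r+1}$. Then $D$ strictly contains $D_{ir}$, so $D_{ir}$ is not the whole list. Since $\xi$ is balanced, $|Q\cap D|\ge2^{r+1}>|Q^*\cap D|$. Thus $Q$ has at least as many jobs as $Q^*$ in every initial segment of either list. It also contains $A(S)$, so $Q\succeq Q^*$. Taking complements gives
\[
[n]\setminus Q^*\ \succeq\ [n]\setminus Q\ \supseteq\ S,
\]
which is a contradiction.
\end{proof}

\subsection{The Approximation Algorithm}

Algorithm~\ref{alg:main} handles one guess $B$. We run it for the guesses in increasing order and output the first schedule returned. If none is returned, we output the schedule of Section~\ref{sec:costs}.

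\begin{algorithm}[ht]
\caption{Rounding and updating for a guess $B$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $z\leftarrow0$ and $\eta\leftarrow1/(576nL)$.
\FOR{$1152n^2L^2$ rounds}
\IF{$\load_c(z)>15L$ for some cell $c$}
\STATE Fix such a cell $c$. Set $u_{jkc}=-2^{-k}$ for all $j$ and $k$, and set all other entries of $u$ to zero.\label{step:load}
\ELSE
\STATE Draw a fresh vector $\xi$, and set $S\leftarrow[n]$.\label{step:draw}
\WHILE{$S\cap Q(S)\ne\emptyset$}
\STATE Put a job of $S\cap Q(S)$ in place $|S|$ of the schedule, and remove it from $S$.
\ENDWHILE
\STATE If $S=\emptyset$, return the schedule. Otherwise, set $u\leftarrow u(S)$.
\ENDIF
\STATE $z\leftarrow\max\{z+\eta u,0\}$, coordinatewise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:approx}
There is a randomized polynomial-time algorithm for $\probF$ that, with probability at least $1-1/n$, outputs a schedule $\sigma$ with
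\[
F(\sigma)\le O\bigl(\log^3(n\pmax)\bigr)\cdot\OPT .
\]
\end{theorem}

\begin{proof}
There are at most $L$ guesses, and $1152n^2L^2\le2^{4L}$ rounds per guess.

\paragraph{Running time.}
Each round creates at most $18nL$ nonzero entries of $z$, and only nonzero entries are stored. All entries are polynomially bounded integer multiples of $\eta2^{-\kappa}$. The numbers $\xi_j$ can therefore be drawn from a grid of polynomial size, and each round takes polynomial time.

\paragraph{Some guess $B\le2\,\OPT$ succeeds.}
Consider the first guess with $B\ge\OPT$, which satisfies $B\le2\,\OPT$, and suppose that it is reached. In each round, $\xi$ is drawn after $z$ is fixed. By Lemma~\ref{lem:balanced}, all vectors drawn for this guess are balanced with probability at least $1-2^{-L}$. Assume that they are.

Every update then satisfies $u\cdot(z^*-z)\ge1/2$ and $\|u\|^2\le288nL$. This follows from Lemma~\ref{lem:opt}(i) for the updates of Step~\ref{step:load}, and from Lemma~\ref{lem:cut} for the others. Hence
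\[
\|z+\eta u-z^*\|^2\le\|z-z^*\|^2-\eta+288nL\eta^2=\|z-z^*\|^2-\eta/2 .
\]
Replacing negative entries by zero does not increase the distance to $z^*$. Initially $\|z-z^*\|^2\le n\kappa<nL$, so there are fewer than $2nL/\eta=1152n^2L^2$ updates. Some round must therefore return a schedule.

\paragraph{A returned schedule costs $O(L^3)B$.}
Consider any guess and any execution of Step~\ref{step:draw}. At that moment, all loads are at most $15L$. For a scenario $X$, let
\[
W_j(X)=\sum_{k\in[\kappa]}2^{-k}\,\mathbf 1\Bigl[\xi_j<\alpha\sum_{c\in\mathcal N(X)}z_{jkc}\Bigr].
\]
Given $z$, the variables $W_1(X),\ldots,W_n(X)$ are independent and lie in $[0,1]$. The expectation of their sum is at most
\[
\alpha\sum_{c\in\mathcal N(X)}\load_c(z)\le\Lambda,\qquad\text{where }\Lambda=1470\,\alpha L^2=O(L^3).
\]
By the Chernoff bound, the sum exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}$. It depends on $X$ only through $\lfloor2^L\Psi(X)\rfloor$, which takes at most $2^{2L}$ values. We take a union bound over these values, all rounds and all guesses. With probability at least $1-2^{7L}e^{-\Lambda/3}\ge1-2^{-L}$, we have $\sum_jW_j(X)\le2\Lambda$ for every draw and every $X$.

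Assume this, and let $\sigma$ be returned. Fix a scenario $X$ and a job $j$, and write $S=S_j(\sigma)$. Since $\xi_j<\alpha x_j(S)$, we have $x_j(S)>0$, and so $C(S,X)\le R(S)\le d_{j0}$. If $C(S,X)>d_{jk}$, then~\eqref{eq:near} and~\eqref{eq:x} give $\xi_j<\alpha\sum_{c\in\mathcal N(X)}z_{jkc}$. Thus $g_j(C(S,X))\le W_j(X)$. Summing~\eqref{eq:round} over the jobs yields $F(\sigma)\le(2\Lambda+1)B$.

Altogether, $F(\sigma)\le(4\Lambda+2)\OPT$ with probability at least $1-2^{1-L}\ge1-1/n$.
\end{proof}

\begin{remark}
The same schedule satisfies the same bound against fractional scenarios, in which job $j$ takes time $\bar p_j+\delta_j\hat p_j$ with $\delta\in[0,1]^n$ and $\sum_j\delta_j\le\Gamma$. Here a fractional completion time $t$ is charged $f_j(\lceil t\rceil)$. Indeed, the proof of Lemma~\ref{lem:key}(i) remains valid when each job $j$ is counted in $X$ with multiplicity $\delta_j$. The last part of the proof above then applies unchanged, because the thresholds are integers.
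\end{remark}

\section{The Robustness Parameter}\label{sec:gamma}

We turn to exact algorithms for $\probU$. Both of our hardness results pass through the following problem without uncertainty.

\begin{definition}
Bounded-tardiness problem: Given jobs with positive integer processing times $p_j$ and nonnegative integer due dates $d_j$, and integers $\ell\ge1$ and $K\ge0$, decide whether some schedule has at most $K$ tardy jobs and completes every job $j$ by time $d_j+\ell$.
\end{definition}

\citet[Theorem~1]{HHPS24} proved that this problem is strongly NP-complete. We may assume that $K$ is at most the number of jobs. Given an instance, construct an instance of $\probU$ with $\Gamma=1$ and the following jobs.
\begin{itemize}
\item There are $K+1$ \emph{guards}, each with nominal time $0$, deviation $1$ and due date $0$.
\item There is one \emph{trigger}, with nominal time $0$, deviation $2\ell+1$ and due date $1$.
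\item Each original job $j$ has nominal time $2p_j$, deviation $0$ and due date $2(d_j+\ell)+1$.
\end{itemize}
The constructed instance has $k_u=K+2$.

\begin{lemma}\label{lem:guards}
The bounded-tardiness instance is a yes-instance if and only if the constructed instance has $\OPT\le K+1$.
\end{lemma}

\begin{proof}
For a given order of the original jobs, let $C_j$ be the completion time of $j$ in the original instance. If the trigger precedes all original jobs and deviates, then the trigger is tardy and job $j$ completes at time $2C_j+2\ell+1$. In that scenario, $j$ is tardy exactly when $C_j>d_j$.

$(\Longrightarrow)$ Schedule the guards, then the trigger, and then the original jobs in the order of a solution. If the trigger deviates, the guards are early, so at most $K+1$ jobs are tardy. In every other scenario, the total delay is at most $1$. The trigger is then early, and so is each original job, since $2C_j+1\le2(d_j+\ell)+1$. Only the $K+1$ guards can be tardy.

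$(\Longleftarrow)$ Take a schedule of cost at most $K+1$. When its first guard deviates, all $K+1$ guards are tardy, so all other jobs must be early. Each original job has nominal time at least $2$, so the trigger precedes all of them. Moreover, $2C_j\le2(d_j+\ell)+1$, which gives $C_j\le d_j+\ell$. The scenario in which the trigger deviates now shows that at most $K$ jobs have $C_j>d_j$.
\end{proof}

The construction increases the numbers by only a constant factor, so we obtain the following result.

\begin{theorem}\label{thm:gamma}
Problem $\probU$ is strongly NP-hard even for $\Gamma=1$. In particular, it is not in XP with respect to $\Gamma$ unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\section{The Number of Jobs with Nonzero Deviations}\label{sec:ku}

We first show that $\probU$ is W[1]-hard with respect to $k_u$, and then give an XP algorithm.

\subsection{W[1]-Hardness}

We reduce from the following problem, which is W[1]-hard with respect to $k$ \citep{DF13,ALW14}.

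\begin{definition}
$k$-sum problem: Given positive integers $a_1\ge\cdots\ge a_h$ with total $A$, and integers $1\le k<h$ and $0<\tau<A$, decide whether some set $I\subseteq[h]$ of size $k$ has $\sum_{i\in I}a_i=\tau$.
\end{definition}

Consider a bounded-tardiness instance and a set $Q$ of jobs that are allowed to be tardy. Give job $j$ the deadline $d_j+\ell$ if $j\in Q$, and $d_j$ otherwise. By the earliest due date (EDD) rule, all deadlines can be met if and only if
\begin{equation}\label{eq:cover}
\sum_{j\in Q:\ d_j\le t<d_j+\ell}p_j\ \ge\ D(t):=\sum_{j:\ d_j\le t}p_j-t\qquad\text{for all }t\ge0 .
\end{equation}
We say that the jobs in the left-hand sum are \emph{active} at $t$. Condition~\eqref{eq:cover} is an unsplittable flow cover problem in which all intervals have the same length. For arbitrary intervals, \citet{CW20} proved W[1]-hardness with respect to the solution size. Our construction uses the same idea of pairing tasks of complementary sizes.

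Given a $k$-sum instance, let $M=(2k+3)A$, $\ell=2hM$ and $K=2k$. Let $t_i=2(h+i)M$ for $0\le i\le h$. We create the following jobs.
\begin{itemize}
\item For $i\in[h]$, \emph{left job} $i$ has processing time $M+a_i$ and due date $2iM$.
\item For $i\in[h]$, \emph{right job} $i$ has processing time $M-a_i$ and due date $t_i$.
\item For $0\le i\le h$, there are \emph{fillers} with due date $t_i$ and processing times at most $A$. Their total lengths are chosen so that
\[
D(t_0)=kM+\tau,\qquad D(t_i)=kM-A\quad(0<i<h),\qquad D(t_h)=kM-\tau .
\]
\end{itemize}
The required filler length is $(h+k)M+\tau-A$ at $t_0$, and $M+a_i+D(t_i)-D(t_{i-1})$ at $t_i$ for $i\ge1$. These lengths are positive, and $O(hk)$ fillers suffice. A left job $i\in Q$ is active at $t_s$ exactly when $s<i$. A right job $i\in Q$ is active at $t_s$ exactly when $s\ge i$.

\begin{theorem}\label{thm:w1}
Problem $\probU$ is W[1]-hard with respect to $k_u$, even for $\Gamma=1$.
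\end{theorem}

\begin{proof}
We show that the $k$-sum instance has a solution if and only if some set $Q$ of at most $2k$ jobs satisfies~\eqref{eq:cover}. Lemma~\ref{lem:guards} then gives a polynomial-time reduction with $k_u=2k+2$. All due dates and $\ell$ are multiples of $2M$, so it suffices to check~\eqref{eq:cover} at such multiples.

$(\Longrightarrow)$ Let $I$ be a solution, and let $Q$ consist of the left and right jobs with indices in $I$. At multiples of $2M$ below $t_0$, we have $D(t)\le0$. At each $t_s$, exactly one of the two jobs of each index in $I$ is active. The active jobs have total length $kM+\tau$ at $t_0$, and at least $kM-\tau\ge D(t_s)$ at $t_s$ for $s\ge1$. Finally, from $t_h$ to $t_h+2iM$, the function $D$ decreases by $2iM$. During that time at most $i$ right jobs, each shorter than $M$, cease to be active. Thus~\eqref{eq:cover} holds everywhere.

$(\Longleftarrow)$ Let $Q$ satisfy~\eqref{eq:cover} with $|Q|\le2k$. Any $k-1$ non-filler jobs together with $2k$ fillers have total length at most $(k-1)M+(2k+1)A<kM-A$. So at least $k$ non-filler jobs are active at each $t_s$. Applying this at $t_0$ and $t_h$ shows that $Q$ consists of exactly $k$ left jobs $e_1<\cdots<e_k$ and $k$ right jobs $s_1<\cdots<s_k$.

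At $t_{e_r}$, only $k-r$ left jobs are active. At least $r$ right jobs must then be active, so $s_r\le e_r$ and $a_{e_r}\le a_{s_r}$. Together with~\eqref{eq:cover} at $t_0$ and $t_h$, this gives
\[
\tau\le\sum_{r=1}^ka_{e_r}\le\sum_{r=1}^ka_{s_r}\le\tau .
\]
Hence $\{e_1,\ldots,e_k\}$ is a solution.
\end{proof}

\subsection{An XP Algorithm}

Index the jobs so that $d_1\le\cdots\le d_n$. A \emph{plan} is an ordering of a set $E\subseteq[n]$ of \emph{accepted} jobs. Its value is $n-|E|$ plus the worst-case number of tardy jobs in that ordering. Appending the other jobs yields a schedule whose cost is at most this value. The next lemma shows that some optimal plan is close to the EDD order.

\begin{lemma}\label{lem:edd}
There is a plan of value $\OPT$ in which:
\begin{enumerate}[label=(\roman*)]
\item at most $k_u$ accepted jobs are tardy in any scenario;
\item every accepted job is followed by at most $k_u$ accepted jobs of smaller index.
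\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_0$ be the minimum number of tardy jobs under the nominal processing times. Take a schedule attaining $r_0$, and move the jobs with nonzero deviations to its end. This shows that $\OPT\le r_0+k_u$.

Now take an optimal schedule and delete the jobs that are tardy under the nominal times. There are at least $r_0$ of them, and they are tardy in every scenario. The result is a plan of value $\OPT$ that satisfies~(i). Keep its accepted set. Among the orderings of this set that have value $\OPT$, choose the one whose reverse is lexicographically largest. It still satisfies~(i). Let $S_j$ denote the prefix of $j$ in this ordering.

Suppose that job $i$ is followed by jobs of smaller index, and let $j$ be the first of them. If $d_i\ge R(S_j)$, move $i$ to just after $j$. Job $i$ is then never tardy, no other job is delayed, and the reversed ordering becomes lexicographically larger. This contradicts our choice, so $d_i<R(S_j)$. In a scenario attaining $R(S_j)$, all jobs of smaller index that follow $i$ complete after $d_i$ and are therefore tardy. By~(i), there are at most $k_u$ of them.
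\end{proof}

\begin{theorem}\label{thm:xp}
Problem $\probU$ can be solved with $f(k_u)\,n^{k_u+O(1)}$ arithmetic operations, for a computable function $f$.
\end{theorem}

\begin{proof}
Only the family $\mathcal X$ of scenarios that consist of jobs with nonzero deviations matters, and $|\mathcal X|\le2^{k_u}$. We build a plan by two kinds of moves. A \emph{reading} move takes the next job in index order and either rejects it or adds it to a pool. A \emph{processing} move removes a job from the pool and appends it to the plan. If jobs are read only when needed, the plan of Lemma~\ref{lem:edd} is built with a pool of at most $k_u+1$ jobs.

A state of the dynamic program records:
\begin{itemize}
\item the number $t$ of jobs read, and the number $r$ of jobs rejected;
\item the pool $Q$, where $|Q|\le k_u+1$;
\item the set $V$ of processed jobs with nonzero deviations;
\item a counter $h_X\in\{0,\ldots,k_u\}$ for each $X\in\mathcal X$.
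\end{itemize}
Initially, all numbers are zero and both sets are empty. For each state, we store the least total nominal time $P$ of the processed jobs with which it can be reached.

A move that processes $j$ chooses a subfamily $\mathcal Y\subseteq\mathcal X$ and increases $h_X$ by one for each $X\in\mathcal Y$. It is allowed if the counters stay in range and
\[
P+\bar p_j+\hat p\bigl((V\cup\{j\})\cap X\bigr)\le d_j\qquad\text{for all }X\in\mathcal X\setminus\mathcal Y .
\]
Decreasing $P$ never forbids a move, so it suffices to store its least value. Every move increases $2t-|Q|$, which gives an order in which to evaluate the states.

Among the reachable states with $t=n$ and $Q=\emptyset$, we choose one minimizing $r+\max_Xh_X$. The counter $h_X$ is an upper bound on the number of accepted jobs that are tardy in $X$. The corresponding plan therefore has value at most this minimum. The plan of Lemma~\ref{lem:edd} can be built with exact counters, so the minimum equals $\OPT$. There are $2^{k_u}(k_u+1)^{2^{k_u}}n^{k_u+O(1)}$ states and at most $2+(k_u+1)2^{2^{k_u}}$ moves from each.
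\end{proof}

\section{Summary and Discussion}\label{sec:summary}

We showed that every regular min-sum objective on a single machine admits a randomized $O(\log^3(n\pmax))$-approximation under budgeted processing time uncertainty. The main tool is Lemma~\ref{lem:key}. It assigns a single position to each scenario, and this position plays a role for nonlinear costs similar to that of the dual threshold for linear costs. For the worst-case number of tardy jobs, we proved strong NP-hardness with a single deviation. We also proved W[1]-hardness and membership in XP with respect to $k_u$. For both parameters, counting tardy jobs in each scenario separately is thus harder than the variant of \citet{GS26}, under the standard assumptions.

Several questions remain. Our ratio is polylogarithmic in $n$ only when the deviations are at most quasi-polynomial in $n$, and it would be valuable to remove the dependence on $\pmax$. Our hardness results do not exclude a constant ratio, or even a polynomial-time approximation scheme. The reduction in Theorem~\ref{thm:w1} uses large numbers, so fixed-parameter tractability with respect to $k_u$ remains possible for instances encoded in unary. Finally, Lemma~\ref{lem:key} concerns only nested sets of uncertain items. It may therefore apply to other robust problems in which deviations accumulate along a sequence.

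\end{document}
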